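# Self-Enforcing Policies from a Single Update: A Short Existence Proof under State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that estimates a Markov decision model on aggregated states obtains parameters that depend on the policy used to collect the data. A randomized policy is self-enforcing if it is optimal for the model estimated under its own steady state distribution. Sun (2003) proved that such a policy exists in a finite discounted model, provided that every policy on the aggregated states induces an irreducible chain on the true states.

We give a short proof of the same theorem. One array encodes both the policy and its profit-to-go, and Brouwer's theorem is applied once, to an explicit update of this array and the state distribution. One inequality shows that the update stays in its domain. One rearrangement shows that its fixed points are self-enforcing. The proof needs no continuity result for steady state distributions or policy evaluation, no set-valued mapping, and no limit of perturbed problems.

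## 1 Introduction

### 1.1 Objectives and Results

A catalog company groups its customers into segments and takes one mailing decision for each segment. These decisions change the mix of customers inside the segments. The mix determines the estimated rewards and transition probabilities, which in turn determine the next decisions. Is there a policy at which this cycle can stop?

The main theorem of Sun (2003) [12, Theorem 9] says that there is, for finite discounted models in which every policy induces an irreducible chain. Our objective is to prove this theorem, with the same assumptions and conclusion, as directly as possible.

The natural approach starts from a policy, solves for its steady state distribution, solves for its profit-to-go, and then optimizes. Each of the three operations must be shown to behave well as the policy varies. We avoid all three by using the identity

$$z-(z-c)^+=\min\{z,c\},\qquad\text{where } x^+:=\max\{x,0\}. \tag{1.1}$$

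Read $(z-c)^+$ as the weight of an action and $\min\{z,c\}$ as its value. Then no action is worth more than $c$, and every action with positive weight is worth exactly $c$. Optimality thus holds by construction. It remains to make these values agree with the data, and this is a fixed point problem for an averaging step.

### 1.2 Literature review

Sun (2003) [12] rewrites the optimality conditions as a variational inequality, and recovers them from its solutions by a case analysis. The inequality is solvable because its mapping is continuous, which is derived from Perron–Frobenius theory.

The shortest earlier route known to us uses Kakutani's theorem. Bell, Linsefors, Oesterheld and Skalse (2021) [1] use it to obtain "ratifiable" policies when rewards and transitions depend continuously on the policy. This covers Sun's model once the continuity has been verified. Esponda and Pouzo (2016) [4] prove the existence of a related equilibrium for misspecified models, using a correspondence on policies, distributions and beliefs.

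Other work replaces optimal choice by a continuous exploration rule. See de Farias and Van Roy (2000) [3], Perkins and Pendrith (2002) [9] and, for state aggregation, Van Roy (2006) [14]. To reach an exactly optimal policy in this way, one must also let the exploration vanish. Satpathy (2026) [11] studies such limits when state-action pairs are pooled.

Our proof borrows two devices.

* **Storing strategy plus payoff in one vector**, and separating them by a threshold, comes from Kohlberg and Mertens (1986) [6]. It also underlies the normal map of Robinson (1992) [10] and the fixed point map of Gül, Pearce and Stacchetti (1993) [5]. For mixed strategies the usual threshold is defined implicitly, through projection onto a simplex. We use an explicit threshold and let it serve as the profit-to-go.
* **Treating derived quantities as unknowns** appears in Takahashi (1964) [13] for the values of a stochastic game, and in [4] for the steady state distribution.

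The contribution here is a combination of these devices that needs no supporting lemmas.

### 1.3 Structure of the Paper

Section 2 describes the model. Section 3 illustrates the idea with one aggregated state, proves the theorem, and compares the proof with earlier ones. The whole proof is in Section 3.2. Section 4 concludes. The Appendix, which the proof does not use, explains why a tool as strong as Brouwer's theorem is needed.

## 2 Model and Notations

### 2.1 Notations

The true state space $S$ and the action set $U$ are finite and nonempty. Action $a$ at state $s$ earns $g_a(s)$ and leads to state $t$ with probability $P_a(s,t)$. The discount factor is $\alpha\in[0,1)$, and $G:=\max_{s,a}|g_a(s)|$.

The space $S$ is partitioned into nonempty sets $S_i$, indexed by the aggregated states $i\in\tilde S$. We write $[s]$ for the aggregated state containing $s$. The set of probability distributions on $S$ is $\Delta$, and $p(S_i):=\sum_{s\in S_i}p_s$ for $p\in\Delta$.

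A *policy* $\lambda$ assigns to each $i\in\tilde S$ a probability distribution $(\lambda_{i,a})_{a\in U}$. Its transition matrix on $S$ is

$$P_\lambda(s,t):=\sum_a\lambda_{[s],a}\,P_a(s,t).$$

For $J\in\mathbb R^{\tilde S}$, the return from taking action $a$ at state $s$ and then collecting $J$ is

$$q_J(s,a):=g_a(s)+\alpha\sum_t P_a(s,t)\,J_{[t]}.$$

### 2.2 Equilibrium-Optimality Condition

For the definitions in this subsection, assume as in [12] that every $P_\lambda$ is irreducible. Let $p=p_\lambda$ be its unique steady state distribution, whose entries are positive. The estimated profit-to-go $\tilde J_\lambda$ is the solution $J$ of

$$J_i=\sum_a\lambda_{i,a}\sum_{s\in S_i}\frac{p_s}{p(S_i)}\,q_J(s,a)\qquad\forall i\in\tilde S. \tag{2.1}$$

There is exactly one solution, since the right side is an $\alpha$-contraction in the maximum norm. The estimated value of action $a$ at aggregated state $i$ is

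$$\bar J_\lambda(i,a):=\sum_{s\in S_i}\frac{p_s}{p(S_i)}\,q_{\tilde J_\lambda}(s,a). \tag{2.2}$$

These are equations (3.7) and (3.8) of [12], written by components. A policy $\lambda$ is *self-enforcing* if, with $J=\tilde J_\lambda$, it satisfies the following.

**E-O Condition.** For all $i\in\tilde S$ and $a\in U$,

$$\big(\bar J_\lambda(i,a)-J_i\big)\lambda_{i,a}=0,\qquad \bar J_\lambda(i,a)\le J_i,\qquad \sum_b\lambda_{i,b}=1.$$

Sun's theorem also asserts a variational inequality. Let $I$ be a compact interval containing all possible profit-to-go values.

**VI Formulation.** For all $\mu\in[0,1]^{\tilde S\times U}$ and $V\in I^{\tilde S}$,

$$\sum_{i,a}\big(\bar J_\lambda(i,a)-J_i\big)(\lambda_{i,a}-\mu_{i,a})+\sum_i\Big(\sum_a\lambda_{i,a}-1\Big)(J_i-V_i)\ \ge\ 0.$$

Beyond the facts that make these definitions meaningful, we use one result.

**Brouwer's Theorem** [2]. *A continuous mapping of a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.*

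## 3 Existence of Self-Enforcing Policies

### 3.1 One Aggregated State

With one aggregated state, all actions have the same continuation value, so they are ranked by the immediate rewards $p^Tg_a$.

Give each action a score $z_a\in[-G-1,G+1]$. Draw a line at height $c=\max_a z_a-1$, and let $\lambda$ choose actions in proportion to their excesses $w_a=(z_a-c)^+\in[0,1]$. Now replace $p^T$ by $p^TP_\lambda$, and $z_a$ by $p^Tg_a+w_a$. This update has a fixed point by Brouwer's theorem. There, $p$ is a steady state distribution of $\lambda$ and

$$p^Tg_a=z_a-w_a=\min\{z_a,c\}.$$

Every action in use earns $c$, and no action earns more.

### 3.2 Multiple States

In general we draw one line for each aggregated state, and use its height as the profit-to-go. Irreducibility plays no part in the construction.

**Proposition 1** *In the finite discounted model of Section 2.1, there exist a policy $\lambda$, a distribution $p\in\Delta$ with $p^TP_\lambda=p^T$, and a vector $J\in\mathbb R^{\tilde S}$ such that, for all $i$ and $a$,*

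$$\sum_{s\in S_i}p_s\,q_J(s,a)\le p(S_i)\,J_i,\qquad\text{with equality if }\lambda_{i,a}>0. \tag{3.1}$$

**Proof.** Let $K:=(G+2)/(1-\alpha)$ and $Z:=[-K,K]^{\tilde S\times U}$. For $z\in Z$, set

$$J_i:=\max_a z_{i,a}-1,\qquad w_{i,a}:=(z_{i,a}-J_i)^+,\qquad \lambda_{i,a}:=\frac{w_{i,a}}{\sum_b w_{i,b}}.$$

Since $\max_a w_{i,a}=1$, the denominator is at least $1$. So $\lambda$ is a policy, and $J$, $w$ and $\lambda$ are continuous in $z$. Define a continuous update $(p,z)\mapsto(p',z')$ on $\Delta\times Z$ by

$$p':=P_\lambda^Tp,\qquad z'_{i,a}:=\big(1-p(S_i)\big)\,z_{i,a}+\sum_{s\in S_i}p_s\big(q_J(s,a)+w_{i,a}\big). \tag{3.2}$$

We have $p'\in\Delta$ because $P_\lambda$ is stochastic. Each $z'_{i,a}$ is an average of numbers in $[-K,K]$, because

$$|q_J(s,a)+w_{i,a}|\le G+\alpha(K+1)+1\le K.$$

Brouwer's theorem therefore gives a fixed point $(p,z)$. The equation $p'=p$ says that $p^TP_\lambda=p^T$. By (1.1), the equation $z'=z$ says that

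$$\sum_{s\in S_i}p_s\,q_J(s,a)=p(S_i)\,(z_{i,a}-w_{i,a})=p(S_i)\min\{z_{i,a},J_i\}.$$

The minimum is at most $J_i$. It equals $J_i$ when $\lambda_{i,a}>0$, since then $z_{i,a}>J_i$. ■

**Theorem 2** (Sun [12, Theorem 9]) *In the finite discounted model of Section 2.1, suppose that $P_\lambda$ is irreducible for every policy $\lambda$. Then some policy $\lambda$, together with its profit-to-go $J=\tilde J_\lambda$, satisfies the E-O Condition and the VI Formulation.*

**Proof.** Take $\lambda$, $p$ and $J$ from Proposition 1. By irreducibility, $p=p_\lambda$ and $p(S_i)>0$. Multiplying (3.1) by $\lambda_{i,a}/p(S_i)$ and summing over $a$ gives (2.1), so $J=\tilde J_\lambda$. Dividing (3.1) by $p(S_i)$ now gives the E-O Condition. Under that condition, the left side of the VI Formulation equals $\sum_{i,a}\big(J_i-\bar J_\lambda(i,a)\big)\mu_{i,a}$, which is nonnegative. ■

### 3.3 Further Discussions

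The first issue is what has been saved. Written out for this model, the Kakutani argument requires four steps:

1. Prove that $p_\lambda$ is continuous in $\lambda$.
2. Prove that the solution of the estimated Bellman equation is continuous in $\lambda$.
3. Prove that the correspondence of optimal policies has nonempty convex values and a closed graph.
4. Invoke Kakutani's extension of Brouwer's theorem to correspondences.

The proof in [12] needs steps 1 and 2, an existence theorem for variational inequalities, and the passage from the inequality back to the E-O Condition. Using the improvement map of Nash (1951) [8] would replace steps 3 and 4 by Brouwer's theorem and an argument that fixed points are optimal, but would keep steps 1 and 2. Treating the distribution and the values as unknowns of a correspondence would keep steps 3 and 4. A proof through exploration needs a family of fixed points, a convergent subsequence, and a check that the limit is optimal.

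Section 3.2 contains none of these steps. The continuity of (3.2) can be read off its formula, and optimality is the identity (1.1).

The second issue is the role of irreducibility. In [12] it is needed at every policy, so that the mapping is defined and continuous. Here it is used at one policy only, after the fixed point has been found. Without it, Proposition 1 still gives a policy, a steady state distribution $p$ and a vector $J$ that satisfy the optimality conditions at every aggregated state with $p(S_i)>0$. It makes no claim at the remaining aggregated states, where $p$ supplies no data.

## 4 Conclusions

For finite discounted models in which every policy induces an irreducible chain, each fixed point of the update (3.2) yields a self-enforcing policy, its steady state distribution and its profit-to-go. This is an existence argument. We do not claim that iterating the update converges, or that the resulting policy is the most profitable one.

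## Appendix: Recovering Brouwer's Theorem

Theorem 2 implies Brouwer's theorem by an elementary argument, even with one aggregated state. Any proof of Theorem 2 must therefore either use a result of that strength or in effect prove one. The argument adapts the imitation games of McLennan and Tourky (2005) [7].

Let $C\subset\mathbb R^d$ be nonempty, compact and convex, with Euclidean diameter $D$. Let $f:C\to C$ be continuous, with modulus of continuity $\omega$. Given $\varepsilon\in(0,1)$, choose $x_1,\dots,x_n\in C$ so that every point of $C$ is within $\varepsilon$ of one of them. Take $S=U=\{1,\dots,n\}$, one aggregated state, and

$$P_a(s,t):=(1-\varepsilon)\mathbf 1_{\{t=a\}}+\frac{\varepsilon}{n},\qquad g_a(s):=-\|x_a-f(x_s)\|^2.$$

All transition probabilities are positive, so Theorem 2 gives a self-enforcing policy $\lambda$. Its steady state distribution is $p_s=(1-\varepsilon)\lambda_s+\varepsilon/n$. Put $y:=\sum_s p_sf(x_s)\in C$. Then

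$$p^Tg_a=-\|x_a-y\|^2-\sum_s p_s\|f(x_s)-y\|^2 .$$

An action with $\lambda_a>0$ maximizes this expression, so it satisfies $\|x_a-y\|\le\varepsilon$. Hence

$$\|y-f(y)\|\le\sum_s p_s\|f(x_s)-f(y)\|\le\omega(\varepsilon)+\varepsilon D .$$

The right side tends to $0$ with $\varepsilon$. The continuous function $x\mapsto\|x-f(x)\|$ thus has minimum $0$ on the compact set $C$, and $f$ has a fixed point. ■
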